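# Semi-Infinite Optimization over JB-Algebras and Definable Cones. Stable Uniqueness of the Solution

Claude

*Autonomous unpublished manuscript*

Christov and Todorov proved that the solution is unique on an open and dense set of solvable linear semi-infinite problems with continuous data. We extend this from scalar inequalities to conic ones, when the dimension of the constraint space is at least the number of variables. The extension covers inequalities in any unital JB-algebra, in particular in any unital C\*-algebra. It also covers continuous families of constraints over a compact index space, provided the cone is definable or the index space has no isolated points. Cones are assumed closed, convex and pointed, with nonempty interior.

## 0. Introduction

Let $Y\ne\{0\}$ be a real Banach space and $K\subset Y$ a *proper* cone, that is, a closed convex pointed cone with nonempty interior. Write $a\le c$ for $c-a\in K$. Let $\theta$ be the space of triples $\sigma=(B,b,p)$, where $B:\mathbb R^n\to Y$ is linear, $b\in Y$ and $p\in\mathbb R^n$, with the norm $\|B\|+\|b\|+\|p\|$. Each triple determines a problem

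$$\sigma:\quad\min\{\langle p,x\rangle: Bx\ge b\}$$

with feasible set $\Omega_\sigma$ and solution set $X_\sigma$. We study the sets

$$L=\{\sigma: X_\sigma\neq\emptyset\},\qquad LU=\{\sigma: X_\sigma\text{ is a single point}\}.$$

Interiors are taken in $\theta$. A solution $\bar x$ is *strongly unique* if $\langle p,x-\bar x\rangle\ge\gamma\|x-\bar x\|$ on $\Omega_\sigma$ for some $\gamma>0$.

Christov and Todorov [1, Theorem 5.6], improving [2], showed that $LU$ contains an open and dense subset of $L$ when $Y=C(T)$ with the pointwise order, $T$ is compact Hausdorff and $|T|\ge n$. Our main result, Theorem 5.1, states that for $\dim Y\ge n$ the set $\operatorname{int}LU$ is dense in $L$ in each of the following cases.

- **A.** $Y$ is a unital JB-algebra and $K$ is its cone of squares.
- **B.** $Y=C(T,Z)$ is ordered pointwise by a proper definable (for instance semialgebraic) cone in a finite-dimensional space $Z$, and $T$ is any compact Hausdorff space.
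- **C.** $Y=C(T,Z)$ is ordered pointwise by any proper cone in any Banach space $Z$, and the compact Hausdorff space $T$ has no isolated points.

Each of A and B contains the theorem of [1], as well as semi-infinite semidefinite and second-order cone problems. Case A also contains linear inequalities between bounded self-adjoint operators. In case A we further characterize $\operatorname{int}LU$ and prove quadratic growth and $\frac12$-Hölder stability there. Neither exponent can be improved in general. We also show in this case that an injective $B$ need not be perturbed.

The earlier open-and-dense results known to us concern either scalar inequalities or finite-dimensional $Y$. For scalar inequalities, Nürnberger [3] characterized stable strong uniqueness, and Cánovas, Klatte, López and Parra [5] showed that his condition is equivalent to Lipschitz stability. Goberna, López and Todorov [4] obtained strong uniqueness on an open and dense set for arbitrary index sets and bounded coefficient vectors. For finite-dimensional conic problems, uniqueness holds for almost all solvable data [6, 7, 8]; its stability is treated in [8] for semidefinite problems and in [9] for semialgebraic ones. The theorems of [10, 11] on general convex programs give $\sigma$-porous exceptional sets, and such sets may be dense. To our knowledge, cases A–C are new for infinite-dimensional $Y$ apart from scalar systems.

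A conic constraint can be rewritten as a scalar system, but this does not reduce our results to [1] or [4]. The conic data form only a subspace of the scalar data. In Example 5.3 no problem at all has a stably strongly unique solution, so this subspace misses the open and dense set of the scalar theory.

## 1. Slater condition and existence of the solution

The facts in this section are standard and hold for every proper cone. Let $K^*\subset Y^*$ be the dual cone, which orders $Y^*$. For a given $B$ put

$$P(p)=\{\varphi\in K^*:B^*\varphi=p\}.$$

For $\sigma\in L$ with optimal value $\operatorname{val}\sigma$, the set of *multipliers* is $M_\sigma=\{\varphi\in P(p):\varphi(b)=\operatorname{val}\sigma\}$. If $x\in\Omega_\sigma$ and $\varphi\in P(p)$, then $\langle p,x\rangle-\varphi(b)=\varphi(Bx-b)\ge0$. Hence, for such $x$ and $\varphi$,

$$x\in X_\sigma\text{ and }\varphi\in M_\sigma\iff\varphi(Bx-b)=0.\tag{1}$$

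The *Slater condition* requires $B\hat x-b\in\operatorname{int}K$ for some $\hat x$. We call $\sigma$ *regular*, and write $\sigma\in\mathcal R$, if this condition holds and $X_\sigma$ is nonempty and compact. By Lagrange duality $M_\sigma$ is then a nonempty face of $P(p)$.

**1.1. Proposition.** *The set $\mathcal R$ is open. The sets $X_\sigma$ and $M_\sigma$ are locally uniformly bounded on $\mathcal R$, and $M_\sigma$ is weak\* compact. If $\sigma_k\to\sigma\in\mathcal R$, $x_k\in X_{\sigma_k}$ and $\varphi_k\in M_{\sigma_k}$, then a subnet of $(x_k,\varphi_k)$ converges, weak\* in the second component, to a point of $X_\sigma\times M_\sigma$.*

*Proof.* For a feasible problem, $X_\sigma$ is nonempty and compact exactly when

$$Bh\ge0,\ \langle p,h\rangle\le0\ \Longrightarrow\ h=0\tag{2}$$

(see [12, §27]). The Slater condition is open, and so is (2), by compactness of the unit sphere.

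Let $\hat x$ be a Slater point of $\sigma$. For large $k$ we have $\langle p_k,x_k\rangle\le\langle p_k,\hat x\rangle$. If $\|x_k\|\to\infty$, a cluster point of $x_k/\|x_k\|$ would violate (2). So the solutions are locally bounded.

For $\sigma'$ near $\sigma$, a ball of fixed radius $r$ about $B'\hat x-b'$ lies in $K$. Thus $r\|\varphi\|\le\langle p',\hat x\rangle-\operatorname{val}\sigma'$ for $\varphi\in M_{\sigma'}$. The remaining assertions follow from the Banach–Alaoglu theorem and passage to the limit in (1). ∎

**1.2. Proposition.**

a) *If $(B,b,p)\in L$ and $B$ is injective, there are regular problems $(B,b',p')$ arbitrarily near to it.*

b) *If $\dim Y\ge n$, then $\mathcal R$ is dense in $L$.*

c) *The set $LU\cap\mathcal R$ is dense in $\mathcal R$.*

*Proof.* Let $\sigma\in L$. Then $p$ is nonnegative on $\{h:Bh\ge0\}$, which is the dual cone of $B^*K^*$. So there is $\varphi\in K^*$ with $B^*\varphi$ as near to $p$ as we wish. Subtract a small element of $\operatorname{int}K$ from $b$ to obtain the Slater condition.

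In a) put $B'=B$. In b) take an injective $B'$ so near to $B$ that the Slater condition persists and $B'^*\varphi$ is still near to $p$. The cone $\{h:B'h\ge0\}$ is pointed. Its dual cone therefore has nonempty interior, and it contains $B'^*\varphi$. An interior point $p'$ near to $B'^*\varphi$ satisfies (2) with $B'$. This gives a) and b).

At a regular problem the optimal value is a finite concave function of the objective vector near $p$, and every solution is a supergradient. This function is differentiable almost everywhere, which gives c). ∎

**1.3. Lemma.** *Let $\sigma\in\mathcal R$, let $\varphi$ be an extreme point of $M_\sigma$, and let $W\ni\varphi$ be weak\* open. There is $c\in Y$ such that $M_{(B,b+\tau c,p)}\subset W$ for all small $\tau>0$.*

*Proof.* By Choquet's lemma [13, Chapter 3], the open slices containing an extreme point of a compact convex set form a base of its relative neighbourhoods. So there are $c\in Y$ and $\alpha<\varphi(c)$ with $\{\chi\in M_\sigma:\chi(c)>\alpha\}\subset W$.

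Every $\chi\in M_{(B,b+\tau c,p)}$ satisfies $\chi(b+\tau c)\ge\varphi(b+\tau c)$ and $\chi(b)\le\varphi(b)$. Hence $\chi(c)\ge\varphi(c)$. If such multipliers lay outside $W$ for a sequence $\tau\to0$, Proposition 1.1 would give a point of the slice outside $W$. ∎

## 2. Positive functionals on JB-algebras

In this section and the next, $Y$ is a JB-algebra with unit $e$ and $K=\{a^2:a\in Y\}$. Thus $Y$ has a commutative bilinear product $\circ$ with $a\circ(c\circ a^2)=(a\circ c)\circ a^2$ and

$$\|a\circ c\|\le\|a\|\|c\|,\qquad\|a\|^2=\|a^2\|\le\|a^2+c^2\|.$$

The basic example is the self-adjoint part of a unital C\*-algebra, with $a\circ c=(ac+ca)/2$. Other examples are the Euclidean Jordan algebras $J$, such as the real symmetric matrices, and the spaces $C(T,J)$.

We use the following facts [14, Chapter 3].

1. The cone $K$ is proper, $\pm a\le\|a\|e$, and $\|\varphi\|=\varphi(e)$ for $\varphi\in K^*$. The closed subalgebra generated by $a$ and $e$ is isomorphic, as an ordered normed algebra, to $C(\operatorname{sp}a)$. This defines $a_+$, $a_-$ and $|a|$.
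2. The operator $U_uc=2u\circ(u\circ c)-u^2\circ c$ maps $K$ into $K$, and $U_ue=u^2$. If $u$ is invertible, then $U_u^{-1}=U_{u^{-1}}$.
3. For $\varphi\in K^*$ we have $\varphi(a\circ c)^2\le\varphi(a^2)\varphi(c^2)$.
4. If $w\in K$ and $\|w\|=1$, then $\psi(w)=1$ for some *pure state* $\psi$. This term means that $\psi\in K^*$, $\psi(e)=1$, and every $\chi$ with $0\le\chi\le\psi$ is a multiple of $\psi$.

We write $\varphi U$ for the composition of a functional with an operator. For $\varphi\in K^*$ and a given $B$ put

$$N_\varphi=\{a\in Y:\varphi(a^2)=0\},\qquad H_\varphi=\{h\in\mathbb R^n:Bh\in N_\varphi\}.$$

By fact 3, $N_\varphi$ is a linear subspace of $\ker\varphi$. On $C(\operatorname{sp}a)$ the functional $\varphi$ is a positive measure, so $a\in N_\varphi$ exactly when $\varphi(|a|)=0$. Consequently $K\cap\ker\varphi\subset N_\varphi$, and $a\in N_\varphi$ implies $a_\pm\in N_\varphi$.

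The next two lemmas are forms of facts familiar from operator algebras: the purity of a pure state on a hereditary subalgebra, and the pinching inequality.

**2.1. Lemma.** *Let $\varphi\in K^*$, let $\psi$ be a pure state, and let $0\le\chi\le\varphi+\psi$. Then $\chi=\lambda\psi$ on $N_\varphi$ for some $\lambda\in[0,1]$.*

*Proof.* The function $q(a)=\inf\{\psi(c):c\in\operatorname{int}K,\ c\ge a\}$ is finite and sublinear. A linear functional $\omega$ dominated by $q$ satisfies $0\le\omega\le\psi$, so it lies on the segment joining $0$ and $\psi$. The Hahn–Banach theorem gives $q(a)\le\max\{\psi(a),0\}$.

Let $a\in N_\varphi$, $c\in\operatorname{int}K$ and $c\ge a$. The operator $G=U_{c^{1/2}}$ is an order automorphism with $Ge=c$. Put $a'=G^{-1}a$, so that $a'\le e$. This element is the difference of the positive elements $G^{-1}a_\pm$, which $\varphi G$ annihilates. Hence $a'\in N_{\varphi G}$, and $d=G(a'_+)$ satisfies

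$$d\ge0,\qquad a\le d\le c,\qquad\varphi(d)=0.$$

It follows that $\chi(a)\le\chi(d)\le\psi(d)\le\psi(c)$. Taking the infimum over $c$, we get $\chi(a)\le\max\{\psi(a),0\}$ on $N_\varphi$. So $\chi$ vanishes on $N_\varphi\cap\ker\psi$ and equals $\lambda\psi$ on $N_\varphi$. The same inequality allows $\lambda\in[0,1]$. ∎

**2.2. Lemma.** *If $v+w=e$, $\chi\in K^*$ and $\alpha>0$, then*

$$\pm(\chi-\chi U_v-\chi U_w)\le\alpha\,\chi U_v+\alpha^{-1}\chi U_w.$$

*In particular, $\chi(w^2)=0$ implies $\chi U_w=0$ and $\chi U_v=\chi$.*

*Proof.* The map $u\mapsto U_u$ is quadratic and $U_e=I$. For $u=\alpha^{1/2}v\mp\alpha^{-1/2}w$ we therefore have

$$U_u=\alpha U_v+\alpha^{-1}U_w\mp(I-U_v-U_w),$$

and this operator is positive. If $\chi(w^2)=0$, the positive functional $\chi U_w$ vanishes at $e$ and hence is zero. Now let $\alpha\to0$. ∎

The following lemma is the main step towards case A.

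**2.3. Lemma.** *Let $\varphi$ be an extreme point of $P(p)$. Let $\psi$ be a pure state with $\psi(Bh)\ne0$ for some $h\in H_\varphi$. Suppose that $\varphi(w)=0$ and $\psi(w)=1$ for some $0\le w\le e$. Then for all small $\varepsilon>0$ the set $P(p+\varepsilon B^*\psi)$ has an extreme point $\chi$ with*

$$\chi\le2(\varphi+\psi),\qquad\dim H_\chi<\dim H_\varphi.$$

*Proof.* For $0<\varepsilon\le1$ the set

$$C_\varepsilon=\{\chi\in P(p+\varepsilon B^*\psi):\chi\le2(\varphi+\psi)\}$$

is convex and weak\* compact, and it contains $\varphi+\varepsilon\psi$. Let $\chi=\chi_\varepsilon$ be one of its extreme points.

*Step 1.* We show that, with $C$ independent of $\varepsilon$,

$$\pm(\chi-\varphi)\le C\sqrt\varepsilon\,(\varphi+\psi).\tag{3}$$

By Lemma 2.1, $\chi$ is a multiple of $\psi$ on $N_\varphi$. Since $\chi(Bh)=\varphi(Bh)+\varepsilon\psi(Bh)=\varepsilon\psi(Bh)$, we have $\chi=\varepsilon\psi$ on $N_\varphi$.

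Put $v=e-w$. Then $\varphi(w^2)=\psi(v^2)=0$, and Lemma 2.2 gives

$$\varphi U_w=\psi U_v=0,\qquad\varphi U_v=\varphi,\qquad\psi U_w=\psi.$$

In particular $U_wK\subset K\cap\ker\varphi$, so $U_wY\subset N_\varphi$ and $\chi U_w=\varepsilon\psi$. The functional $\omega=\chi U_v$ satisfies $0\le\omega\le2\varphi$. Lemma 2.2 with $\alpha=\sqrt\varepsilon$ now yields

$$\pm(\chi-\omega-\varepsilon\psi)\le2\sqrt\varepsilon\,(\varphi+\psi).\tag{4}$$

The left side thus has norm $O(\sqrt\varepsilon)$. Applying $B^*$ gives $\|B^*(\omega-\varphi)\|=O(\sqrt\varepsilon)$.

Let $V$ be the space of all $\xi\in Y^*$ such that $\pm\xi\le r\varphi$ for some $r\ge0$, normed by the least such $r$. As $\varphi$ is extreme in $P(p)$, the map $B^*$ is injective on $V$. So $V$ is finite-dimensional and $B^*$ is bounded below on it. Since $\omega-\varphi\in V$, we obtain $\pm(\omega-\varphi)\le O(\sqrt\varepsilon)\varphi$. With (4) this proves (3).

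*Step 2.* Let $C\sqrt\varepsilon\le\frac12$. Then (3) gives

$$\chi\le\tfrac32(\varphi+\psi),\qquad\varphi\le2\chi+\psi.\tag{5}$$

If $\chi\pm\xi\in P(p+\varepsilon B^*\psi)$, then $\pm\xi\le\chi$. The first inequality in (5) gives $\chi\pm\xi/3\in C_\varepsilon$, so $\xi=0$. Thus $\chi$ is extreme in $P(p+\varepsilon B^*\psi)$.

By the second inequality and Lemma 2.1, $\varphi=\lambda\psi$ on $N_\chi$ with $\lambda\ge0$. For $k\in H_\chi$ it follows that

$$0=\chi(Bk)=\varphi(Bk)+\varepsilon\psi(Bk)=(\lambda+\varepsilon)\psi(Bk).$$

Hence $H_\chi$ lies in the hyperplane $E=\{k:\psi(Bk)=0\}$.

*Step 3.* Since $h\notin E$, we have $\dim(E\cap H_\varphi)=\dim H_\varphi-1$. Fix a complement $E'$ of $E\cap H_\varphi$ in $E$. The quadratic form $k\mapsto\varphi((Bk)^2)$ is positive definite on $E'$. By (3), so is $k\mapsto\chi((Bk)^2)$ for small $\varepsilon$. Then $H_\chi\cap E'=\{0\}$, and

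$$\dim H_\chi\le\dim E-\dim E'=\dim H_\varphi-1.\qquad∎$$

## 3. Optimization problems in JB-algebras

We first describe the problems whose solution remains unique under all small perturbations.

**3.1. Theorem.** *For a unital JB-algebra $Y$, conditions a) and b) are equivalent:*

a) $\sigma\in\operatorname{int}LU$;

b) *$\sigma\in\mathcal R$ and $H_\varphi=\{0\}$ for every $\varphi\in M_\sigma$.*

*If they hold, there are $\gamma,C>0$ and a neighbourhood of $\sigma$ in which any problems $\sigma',\sigma''$ and their solutions $x',x''$ satisfy*

$$\langle p',x-x'\rangle\ge\gamma\min\{\|x-x'\|,\|x-x'\|^2\}\quad(x\in\Omega_{\sigma'}),\tag{6}$$

$$\|x'-x''\|\le C\|\sigma'-\sigma''\|^{1/2}.\tag{7}$$

*Proof.* Assume a). The problem $(B,b+\delta e,p)$ is feasible for small $\delta>0$, so $\sigma\in\mathcal R$. Let $x\in X_\sigma$, $\varphi\in M_\sigma$ and $h\in H_\varphi$. By (1), all points $x+\tau h$ with $|\tau|\le\delta$ solve $(B,b-\delta|Bh|,p)$. Taking $\delta$ small, we conclude that $h=0$.

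Assume b). By Proposition 1.1 there are $\kappa>0$ and a bounded neighbourhood $\mathcal O\subset\mathcal R$ of $\sigma$ on which solutions and multipliers are bounded and

$$\varphi'((B'h)^2)\ge\kappa\|h\|^2\qquad(\sigma'\in\mathcal O,\ \varphi'\in M_{\sigma'},\ h\in\mathbb R^n).$$

Indeed, otherwise a limit along a subnet would give $\varphi\in M_\sigma$ and a unit vector in $H_\varphi$.

Take $x'\in X_{\sigma'}$ and $\varphi'\in M_{\sigma'}$, and put $s'=B'x'-b'$. Then $s'\in N_{\varphi'}$. By fact 3, every $s\in K$ satisfies

$$\varphi'((s-s')^2)=\varphi'(s^2)\le\|s\|\varphi'(s).\tag{8}$$

For $x\in\Omega_{\sigma'}$ and $s=B'x-b'$ this gives $\kappa\|x-x'\|^2\le\|s\|\langle p',x-x'\rangle$. Since $\|s\|=O(1+\|x-x'\|)$ uniformly on $\mathcal O$, we obtain (6), and hence a).

Finally let $\delta=\|\sigma'-\sigma''\|$, $s''=B''x''-b''$ and $\varphi''\in M_{\sigma''}$. The numbers

$$\varphi'(s'')=\langle p',x''-x'\rangle+O(\delta),\qquad\varphi''(s')=\langle p'',x'-x''\rangle+O(\delta)$$

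are nonnegative and have sum $O(\delta)$. So $\varphi'(s'')=O(\delta)$. As $B'(x''-x')=s''-s'+O(\delta)$, inequality (8) with $s=s''$ gives $\kappa\|x''-x'\|^2=O(\delta)$. ∎

**Remark.** For $Y=C(T)$, the equality $H_\varphi=\{0\}$ says that the vectors $B(t)$, $t\in\operatorname{supp}\varphi$, span $\mathbb R^n$. Condition b) is then Nürnberger's condition [3]. For symmetric matrices, the equality expresses nondegeneracy of $\varphi$ in the sense of [6].

**3.2. Theorem.** *Let $Y$ be a unital JB-algebra, let $B$ be injective and let $(B,b,p)\in L$. There are pairs $(b',p')$ arbitrarily near to $(b,p)$ with $(B,b',p')\in\operatorname{int}LU$.*

*Proof.* Fix $B$. By Propositions 1.1 and 1.2 a), it suffices to find such a pair in each nonempty open set $\mathcal O$ of pairs that define regular problems. Among all $(b,p)\in\mathcal O$ and all extreme points $\varphi$ of $M_\sigma$, where $\sigma=(B,b,p)$, make a choice that minimizes $\dim H_\varphi$. We claim that $H_\varphi=\{0\}$.

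Suppose that $0\ne h\in H_\varphi$. Let $x$ maximize $\langle h,\cdot\rangle$ on $X_\sigma$, and put $s=Bx-b$. Since $\langle p,h\rangle=\varphi(Bh)=0$, the choice of $x$ makes $x+\tau h$ infeasible for every $\tau>0$. Therefore

$$z=s+\tau Bh\in N_\varphi\setminus K,\qquad0<\|z_-\|\le\tau\|Bh\|.$$

Fix $\tau$ so small that $(b-z_-,p)\in\mathcal O$.

Put $w=z_-/\|z_-\|$, so that $\varphi(w)=0$, and take a pure state $\psi$ with $\psi(w)=1$. On $C(\operatorname{sp}z)$ this state is evaluation at $-\|z_-\|$. Hence

$$\psi(z_+)=0,\qquad\tau\psi(Bh)=\psi(z)-\psi(s)<0.$$

Apply Lemma 2.3 with $\varepsilon$ so small that $(b',p')=(b-z_-,\,p+\varepsilon B^*\psi)\in\mathcal O$. For the resulting extreme point $\chi$ of $P(p')$ we have

$$B(x+\tau h)-b'=z_+\ge0,\qquad0\le\chi(z_+)\le2(\varphi+\psi)(z_+)=0.$$

By (1), $\chi$ belongs to $M_{(B,b',p')}$, and it is extreme there. Since $\dim H_\chi<\dim H_\varphi$, this contradicts minimality and proves the claim.

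Let $W$ be the set of $\chi\in Y^*$ for which the form $h\mapsto\chi((Bh)^2)$ is positive definite. This form depends on finitely many values of $\chi$, so $W$ is weak\* open. It contains $\varphi$. By Lemma 1.3, a small change of $b$ within $\mathcal O$ puts all multipliers into $W$. Theorem 3.1 then applies. ∎

## 4. Semi-infinite problems with conic constraints

Let $T$ be a nonempty compact Hausdorff space and $Q$ a proper cone in a Banach space $Z\ne\{0\}$. In this section $Y=C(T,Z)$, and the constraints are

$$B(t)x-b(t)\in Q\quad(t\in T).$$

A cone is *definable* if it lies in a finite-dimensional space and is definable in an o-minimal expansion of the real field [15]. Semialgebraic cones, such as the copositive cone, are definable. So are the exponential and power cones.

We start with the finite-dimensional case, where the argument is well known (compare [9]).

**4.1. Lemma.** *For problems over a proper definable cone, $\operatorname{int}LU$ is dense in $\mathcal R$.*

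*Proof.* The set $\mathcal R\setminus LU$ is definable, and it has empty interior by Proposition 1.2 c). A definable set with empty interior is nowhere dense [15]. ∎

Fix $e_0\in\operatorname{int}Q$ and put $\lambda(z)=\max\{\alpha:z-\alpha e_0\in Q\}$. This function is concave and Lipschitz, and $\lambda(z+\alpha e_0)=\lambda(z)+\alpha$. With

$$g(t,x)=\lambda(B(t)x-b(t)),$$

the constraints read $g(t,x)\ge0$, and the Slater condition reads $\min_tg(t,\hat x)>0$.

For a finite concave function $f$ on $\mathbb R^n$, let $\partial f$ be its superdifferential. A *limiting gradient* at $x$ is a limit of gradients $\nabla f(y_k)$ with $y_k\to x$. We need three classical facts.

(i) The set $\partial f(x)$ is the convex hull of the limiting gradients at $x$ [12, Theorem 25.6].

(ii) Let finite concave functions $f_k$ converge pointwise to $f$, let $x_k\to x$, and let $f$ be differentiable at $x$. Then any $\gamma_k\in\partial f_k(x_k)$ converge to $\nabla f(x)$ [12, Theorem 24.5].

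(iii) If $\sigma\in\mathcal R$ and $\bar x\in X_\sigma$, then $p$ is a finite nonnegative combination of vectors from the sets $\partial g(t,\bar x)$ with $g(t,\bar x)=0$. This is the Kuhn–Tucker theorem combined with [16, Theorem 2.4.18].

**4.2. Theorem.** *Suppose that $Q$ is definable or that $T$ has no isolated points. Then $\operatorname{int}LU$ is dense in $\mathcal R$. In the second case, the interior of the set of problems with a strongly unique solution is dense in $\mathcal R$.*

*Proof.* By Proposition 1.2 c), it suffices to approximate a regular $\sigma$ with $X_\sigma=\{\bar x\}$. The compact set $A=\{t:g(t,\bar x)=0\}$ is nonempty, since an interior point of $\Omega_\sigma$ cannot be the only solution.

*Step 1. A finite model.* Given a finite set $F$ of isolated points of $T$ and $m\ge0$, a *model* is a problem with a linear objective and constraints

$$B_tx-b_t\in Q\quad(t\in F),\qquad\ell_j(x)\ge0\quad(1\le j\le m),$$

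where the $\ell_j$ are affine. Its cone $Q^F\times\mathbb R^m_+$ is definable under either hypothesis, because $F=\emptyset$ under the second.

We shall choose $F$, non-isolated points $t_1,\dots,t_m\in A$ (repetitions allowed), and limiting gradients $\gamma_j$ of $g(t_j,\cdot)$ at $\bar x$. Let $\mu$ be the model with objective $p$, data $(B(t),b(t))$ for $t\in F$, and $\ell_j(x)=\langle\gamma_j,x-\bar x\rangle$. Any Slater point of $\sigma$ is a Slater point of $\mu$, since $\ell_j\ge g(t_j,\cdot)$. We make the choice so that $\mu$ is a limit of regular models with solution set $\{\bar x\}$.

If all points of $A$ are isolated in $T$, take $F=A$ and $m=0$. The omitted constraints hold strictly on a neighbourhood of $\bar x$. By convexity $X_\mu=\{\bar x\}$.

Otherwise represent $p$ as in (iii), and let $F$ consist of the isolated points that occur. Decompose the supergradients at the other points by (i). This gives a list of pairs $(t_j,\gamma_j)$ whose constraints, together with those from $F$, imply $\langle p,x-\bar x\rangle\ge0$. Append $n$ copies of a pair consisting of a non-isolated point of $A$ and a limiting gradient for it. This defines $\mu$.

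Now replace the last $n$ vectors $\gamma_j$ by a nearby basis $(\gamma_j')$ of $\mathbb R^n$, and replace $p$ by $p+\delta\sum\gamma_j'$ with $\delta>0$ small. The resulting models are regular, have the single solution $\bar x$, and approach $\mu$.

By Lemma 4.1 and Proposition 1.1, for each $\eta\in(0,1)$ there is a model $\mu'$, interior to the set of uniquely solvable models, whose solution $x'$ satisfies

$$\|\mu'-\mu\|<\eta,\qquad\|x'-\bar x\|<\eta.$$

Denote its data by $p'$, $(B'_t,b'_t)$ and $\ell'_j$.

*Step 2. Realization of the model on $T$.* Choose $y_j$ within $\eta$ of $\bar x$ at which $g(t_j,\cdot)$ has a gradient $d_j$ within $\eta$ of $\gamma_j$. Define $(B_j,b_j)$ by

$$B_jx-b_j=B(t_j)(x-x'+y_j)-b(t_j)+\big[\ell'_j(x)-g(t_j,y_j)-\langle d_j,x-x'\rangle\big]e_0.$$

The affine function in brackets has coefficients $O(\eta)$, so $(B_j,b_j)$ is within $O(\eta)$ of $(B(t_j),b(t_j))$. The concave function $G_j(x)=\lambda(B_jx-b_j)$ is differentiable at $x'$, and its tangent there is $\ell'_j$. In particular $G_j\le\ell'_j$.

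Every neighbourhood of $t_j$ is infinite. So there are pairwise disjoint nonempty open sets $V_j\subset T\setminus F$ such that $(B,b)$ is within $\eta$ of $(B(t_j),b(t_j))$ on $V_j$. By Urysohn's lemma choose continuous functions $u_j,u:T\to[0,1]$ as follows:

- $u_j$ vanishes outside $V_j$ and equals $1$ on a nonempty open set $V'_j$;
- $u$ vanishes on $D=T\setminus(F\cup\bigcup_jV'_j)$, and equals $1$ on $F$ and at some point of each $V'_j$.

Let $(B',\tilde b)$ equal $(B'_t,b'_t)$ on $F$, and equal

$$\Big(1-\sum_ju_j\Big)(B,b)+\sum_ju_j\,(B_j,b_j)$$

off $F$. These data are continuous and within $O(\eta)$ of $(B,b)$. Hence there is a positive $\kappa=O(\eta)$ with $\lambda(B'(t)x'-\tilde b(t))\ge-\kappa/2$ on $T$. Put

$$b'=\tilde b-\kappa(1-u)e_0,\qquad\sigma'=(B',b',p').$$

Then $\|\sigma'-\sigma\|=O(\eta)$, so $\sigma'\in\mathcal R$ for small $\eta$. On $F$ its constraints are those of $\mu'$. Its constraint function $g'$ also satisfies

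$$\min_{t\in V'_j}g'(t,\cdot)=G_j,\qquad g'(t,x')\ge\kappa/2\quad(t\in D).$$

It follows that $x'\in\Omega_{\sigma'}\subset\Omega_{\mu'}$, and so $X_{\sigma'}=\{x'\}$.

*Step 3. Stability.* Let $\sigma_k\to\sigma'$, with constraint functions $g_k$. For large $k$ these problems are regular. Choose $x_k\in X_{\sigma_k}$. Then $x_k\to x'$ by Proposition 1.1. The concave functions $G_{jk}=\inf_{t\in V'_j}g_k(t,\cdot)$ converge to $G_j$ uniformly on bounded sets.

For large $k$, the constraints indexed by $D$ hold strictly on a fixed neighbourhood of $x'$. By convexity, $x_k$ minimizes $\langle p_k,\cdot\rangle$ subject only to

$$g_k(t,x)\ge0\quad(t\in F),\qquad G_{jk}(x)\ge0\quad(1\le j\le m).$$

This finite convex program inherits the Slater condition from $\sigma_k$. By the Kuhn–Tucker theorem there are $\gamma_{jk}\in\partial G_{jk}(x_k)$ such that $x_k$ remains optimal when each $G_{jk}$ is replaced by its affine majorant

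$$G_{jk}(x_k)+\langle\gamma_{jk},x-x_k\rangle.$$

This gives a model $\mu_k$ with $\Omega_{\sigma_k}\subset\Omega_{\mu_k}$. By (ii), $\mu_k\to\mu'$. So for large $k$ the point $x_k$ is the only solution of $\mu_k$, and hence of $\sigma_k$. As the sequence was arbitrary, $\sigma'\in\operatorname{int}LU$.

If $T$ has no isolated points, $\mu_k$ is an ordinary linear program. Its unique solution is therefore strongly unique, and the defining inequality also holds on the smaller set $\Omega_{\sigma_k}$. ∎

## 5. Uniqueness of the solution on an open and dense set

We can now state the main result.

**5.1. Theorem.** *Let $\dim Y\ge n$, and assume one of the following, where $T$ is a compact Hausdorff space:*

A. *$Y$ is a unital JB-algebra ordered by its cone of squares;*

B. *$Y=C(T,Z)$ is ordered pointwise by a proper definable cone in $Z$;*

C. *$Y=C(T,Z)$ is ordered pointwise by a proper cone in a Banach space $Z$, and $T$ has no isolated points.*

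*Then $\operatorname{int}LU$ is an open and dense subset of $L$. In case A, estimates (6) and (7) hold locally on this set. In case C, the solution is strongly unique on an open and dense subset of $L$.*

*Proof.* By Proposition 1.2 b), $\mathcal R$ is dense in $L$. By (2), $B$ is injective for every regular problem. Apply Theorems 3.2 and 3.1 in case A, and Theorem 4.2 in cases B and C. ∎

**Remark.** The condition $\dim Y\ge n$ is necessary, since otherwise every $B$ has a nonzero kernel and $LU=\emptyset$. For $Y=C(T)$ it is the condition $|T|\ge n$ of [1].

Two examples mark the limits of the theorem. The first uses a familiar type of convex body to show that the hypothesis on $T$ in case C is needed.

**5.2. Example.** *For $n\ge2$ there is a proper cone $Q\subset\mathbb R^{n+1}$ such that, whenever $T$ has an isolated point $t_0$, the set $LU$ contains no open and dense subset of $L$.*

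Let $(u_k)_{k\ge1}$ be dense in the unit sphere of $\mathbb R^n$. Let $\Delta=\sum_k2^{-k}[-u_k,u_k]$, with support function $h_\Delta$, and let $Q$ be the cone generated by $\Delta\times\{1\}$. The nonzero functionals that support $Q$ at a nonzero point are

$$f_q(y,\alpha)=\langle q,y\rangle+\alpha h_\Delta(q),\qquad q\ne0.$$

If $q$ is orthogonal to some $u_k$, then $\dim(Q\cap\ker f_q)\ge2$. Such vectors $q$ are dense.

Define $\sigma$ by $B(t_0)x-b(t_0)=(x,1)$, by $B(t)x-b(t)=(0,1)$ for $t\ne t_0$, and by any $p\ne0$. For $\sigma'$ near $\sigma$, the map $J(x,\alpha)=B'(t_0)x-\alpha b'(t_0)$ is near to the identity. Thus $J^{-1}Q\subset\{\|x\|\le2\alpha\}$, the constraints with $t\ne t_0$ are redundant, and $\Omega_{\sigma'}\times\{1\}$ is a compact base of $J^{-1}Q$.

In particular $\sigma'\in L$, and $\langle p',x\rangle-\alpha\operatorname{val}\sigma'=f_q(J(x,\alpha))$ for some $q\ne0$. Move $q$ slightly so that it becomes orthogonal to some $u_k$. This changes $p'$ slightly and gives more than one solution. So $L\setminus LU$ is dense in a neighbourhood of $\sigma$.

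**5.3. Example.** *For $n=2$ there is an infinite-dimensional unital JB-algebra such that, on every nonempty open set $\mathcal O\subset LU$, the exponent $2$ in (6) cannot be lowered and the exponent $\frac12$ in (7) cannot be raised. In particular, the problems with a strongly unique solution have empty interior.*

Let $S^m$ be the space of real symmetric $m\times m$ matrices with the operator norm. Embed $S^m$ into $S^{2m}$ by $a\mapsto\operatorname{diag}(a,a)$, and let $Y$ be the completion of $\bigcup_kS^{2^k}$.

The set $\mathcal O$ contains a problem $\sigma$ with $p\ne0$ and data in some $S^m$, $m\ge2$. Matrices of corank at least two form an algebraic set of codimension three. After a small change of $b$, the plane $\{Bx-b\}$ misses this set. The least eigenvalue $g(x)$ of $Bx-b$ is then concave, and smooth near the solution $\bar x$. By the Slater condition, $g(\bar x)=0$ and $p$ is a positive multiple of $\nabla g(\bar x)$. Along the smooth boundary curve of $\Omega_\sigma$ we get $\langle p,x-\bar x\rangle=O(\|x-\bar x\|^2)$. This proves the assertion about (6).

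Let $h\perp p$ be a unit vector. For $y\in\mathbb R^2$ and $\eta>0$, let $\sigma(y,\eta)$ have objective $p$ and a block diagonal constraint in $S^{2m}$ with the two blocks

$$Bx-b+\big(-g(y)\pm\eta\langle h,x-y\rangle\big)I.$$

For $y$ near $\bar x$, their least eigenvalues vanish at $y$ and have gradients $\nabla g(y)\pm\eta h$ there. There is $c>0$ such that $p$ lies in the cone of these gradients whenever $\eta$ is small and $\|y-\bar x\|\le c\eta$. Then $y$ solves $\sigma(y,\eta)$.

Take $y=\bar x+c\eta h$, so that $g(y)=O(\eta^2)$. For small $\eta$, the problems $\sigma(y,\eta)$ and $\sigma(\bar x,\eta)$ lie in $\mathcal O$. Their distance is $O(\eta^2)$, while their solutions are at distance $c\eta$. This proves the assertion about (7).
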